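# Removing mixed constraints in optimal control: exact criteria in the convex and Mangasarian–Fromovitz cases

Claude

*Autonomous unpublished manuscript*

A mixed constraint is removable if a smooth substitution $u=U(x,w)$ turns the problems subject to it, posed over bounded measurable controls, into unconstrained problems. We characterize removability in two cases. When the sets of admissible control values are compact and convex, the criterion for each finite order of smoothness is an inequality for their support function, and no constraint qualification is needed. For $C^2$ equalities and inequalities satisfying the Mangasarian–Fromovitz condition, the criterion for a $C^2$ substitution is a matrix inequality strictly weaker than the full-rank condition. We also characterize the closed constraints with nonempty, locally bounded control sets under which all smooth free-endpoint problems have a locally semiconcave value function, and show that they need not be removable.

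*Keywords:* optimal control; mixed constraints; smooth parametrization; differential inclusions; semiconcavity.

## 1. Introduction

The treatment of mixed constraints by de Pinho & Rosenblueth (2007) rests on one idea. Inequalities are turned into equalities by the squared slack variables of Valentine (1937), and equalities are eliminated by the uniform implicit function theorem of Hestenes (1966). What remains is a smooth unconstrained problem, to which the classical first- and second-order theory applies. The construction requires the active constraints to have linearly independent gradients with respect to the control. This leaves open which constraints can be eliminated at all.

For differential inclusions this is the problem of smooth parametrization. A Lipschitz multifunction with compact convex values is always the velocity set of a Lipschitz control system (Ornelas, 1990; Aubin & Frankowska, 1990, Chapter 9), but second-order arguments need more than Lipschitz dependence on the state. Cannarsa & Wolenski (2011) drew attention to the lack of a criterion for smoother parametrizations. They proved semiconcavity of the value function under sufficient conditions on the Hamiltonian, and showed that these conditions do not yield a $C^1$ parametrization. Later work, such as Cannarsa *et al.* (2015), uses the same conditions. To our knowledge, no necessary and sufficient condition has been given beyond the Lipschitz class.

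Our purpose is to give such conditions. We regard time as one of the state variables and denote by $P(\mathcal A,f,L)$ the problem of minimizing $\int_T L(x(t),u(t))\,dt$, where $T=[t_0,t_1]$, subject to

a. $x:T\to\mathbb R^n$ absolutely continuous, $u:T\to\mathbb R^m$ measurable;

b. $\dot x(t)=f(x(t),u(t))$ a.e.;

c. $x(t_0)=\xi_0$, $x(t_1)=\xi_1$;

d. $(x(t),u(t))$ lies a.e. in some compact subset of $\mathcal A$.

The sets $F(x):=\{u\mid (x,u)\in\mathcal A\}$ are the *fibres* of the closed set $\mathcal A$. There are three main results.

First, suppose the fibres are nonempty, convex and locally bounded. In each finite class of smoothness, $\mathcal A$ can be removed if and only if the support function of $F$ satisfies an inequality which generalizes semiconvexity (Theorem 4.1). In that case $F(x)=U(x,\mathbb R^N)$, with $U$ smooth jointly in the state and the new control. The number $N$ depends only on the dimensions and the order of smoothness.

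Second, suppose $\mathcal A$ is defined by $C^2$ equalities and inequalities $\varphi=(\varphi_1,\dots,\varphi_q)$ satisfying the Mangasarian–Fromovitz condition, with no convexity. The rank condition of de Pinho & Rosenblueth says that
$$G:=\varphi_u\varphi_u^*+\operatorname{diag}(|\varphi_1|,\dots,|\varphi_q|)$$
is positive definite on $\mathcal A$. We prove that $\mathcal A$ can be removed by a $C^2$ substitution if and only if, locally on $\mathcal A$,
$$\varphi_x\varphi_x^*\le c\,G$$
for some constant $c$ (Theorem 5.2). For analytic constraints the substitution can then be taken analytic.

Third, for arbitrary nonempty and locally bounded fibres, all smooth free-endpoint problems have locally semiconcave value functions if and only if the squared distance to $F(x)$ is locally semiconcave in $x$ (Theorem 6.1). This is strictly weaker than removability, even for quadratic constraints with convex fibres.

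In the convex case the criterion involves finite sets of states. For the classes $C^{k,1}$ their size can be bounded, and this step is an application of the finiteness principle of Fefferman *et al.* (2016). The construction of the substitutions does not use that principle. We do not characterize removability when both convexity and the Mangasarian–Fromovitz condition fail. The new controls are measurable, and we do not assert that they inherit piecewise continuity.

## 2. Reduction to an unconstrained problem

Throughout, $\mathcal A\subset\mathbb R^n\times\mathbb R^m$ is closed, $^*$ denotes transpose, and vectors and matrices carry the Euclidean norm.

Fix an integer $k\ge1$ and a *modulus* $\omega$, that is, a continuous concave function on $[0,\infty)$ with $\omega(0)=0$ and $\omega(\tau)=1$ for $\tau\ge1$. Then $\omega(\lambda\tau)\le\lambda\omega(\tau)$ for $\lambda\ge1$. For a $C^k$ function $s$ on a Euclidean space put
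$$\|s\|:=\max\Big\{\max_{|\alpha|\le k}\sup|\partial^\alpha s|,\ \max_{|\alpha|=k}\sup_{x\ne y}\frac{|\partial^\alpha s(x)-\partial^\alpha s(y)|}{\omega(|x-y|)}\Big\}.$$
A function on an open set is *of class $C^{k,\omega}$* if these quantities are finite on compact subsets. When $\omega(\tau)=\min(\tau,1)$ we write $C^{k,1}$. Every $C^k$ function is of class $C^{k,\omega}$ for some $\omega$, so results for all moduli also cover the class $C^k$.

**DEFINITION 2.1**

- *Substitutions.* A substitution for $\mathcal A$ is a continuous function $U:\mathcal B\to\mathbb R^m$, with $\mathcal B\subset\mathbb R^n\times\mathbb R^N$ open, such that $\Psi(x,w):=(x,U(x,w))$ belongs to $\mathcal A$ for all $(x,w)\in\mathcal B$.

- *Reductions.* A substitution is a reduction if every compact subset of $\mathcal A$ is contained in $\Psi(\mathcal B_0)$ for some compact $\mathcal B_0\subset\mathcal B$. We call $\mathcal A$ *removable* in a given class if it has a reduction of that class.

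- *Uniform sections.* The set $\mathcal A$ has uniform $C^{k,\omega}$ sections if, for every compact $\mathcal A_0\subset\mathcal A$, there are $\delta,M>0$ with the following property. For each $(a,b)\in\mathcal A_0$ there is $s:\mathbb R^n\to\mathbb R^m$ with $\|s\|\le M$, $s(a)=b$, and $s(x)\in F(x)$ for $|x-a|\le\delta$.

Under their rank condition, Lemma 3.2 and Note 6.1 of de Pinho & Rosenblueth (2007) together give a $C^2$ reduction. Its new control consists of $u$ and the slack variables. Any reduction has the same effect on the control problem.

**PROPOSITION 2.2** Let $U$ be a reduction of $\mathcal A$, and let $f,L$ be continuous. Then $(x,w)\mapsto(x,U(x,w))$ maps the admissible processes of $P(\mathcal B,f\circ\Psi,L\circ\Psi)$ onto those of $P(\mathcal A,f,L)$ and preserves the cost.

*Proof.* Only surjectivity needs an argument. If $(x,u)$ is admissible, then $(x(t),u(t))\in\Psi(\mathcal B_0)$ a.e. for some compact $\mathcal B_0$. Filippov's selection lemma gives a measurable $w$ with $(x(t),w(t))\in\mathcal B_0$ and $U(x(t),w(t))=u(t)$ a.e. $\square$

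**LEMMA 2.3** If $\mathcal A$ is removable in the class $C^{k,\omega}$, it has uniform $C^{k,\omega}$ sections.

*Proof.* Let $\mathcal A_0\subset\Psi(\mathcal B_0)$, and choose $\delta$ so that the closed $2\delta$-neighbourhood of $\mathcal B_0$ lies in $\mathcal B$. If $(a,b)=\Psi(a,w)$ with $(a,w)\in\mathcal B_0$, take $s(x)=\chi(x-a)U(x,w)$. Here $\chi$ is a fixed smooth function equal to $1$ for $|x|\le\delta$ and supported in $|x|<2\delta$. $\square$

## 3. Auxiliary results

We first state the finiteness principle of Fefferman *et al.* (2016).

**THEOREM 3.1** Let $\|\cdot\|$ be the $C^{k,1}$ norm. There are $\ell^\#$ and $C^\#$, depending only on $n,m,k$, with the following property. Let $X\subset\mathbb R^n$, and let $K(x)\subset\mathbb R^m$ be closed and convex for each $x\in X$. Suppose that for every subset of $X$ with at most $\ell^\#$ points there is $s$ with $\|s\|\le M$ and $s(x)\in K(x)$ on that subset. Then there is $s$ with $\|s\|\le C^\#M$ and $s(x)\in K(x)$ for all $x\in X$.

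The next lemma replaces the implicit function theorem in our arguments. A bounded family of sections is in general too large to be indexed smoothly by finitely many parameters. However, near a given point and at a given scale, a section is determined to the required accuracy by its Taylor polynomial. We therefore select among boundedly many alternatives at each scale, and record the selections in the digits of $w$. For sets of points in place of families of functions, nested constructions of this kind go back to Whitney (1935) and Kaufman (1979).

**LEMMA 3.2** There is $N$, depending only on $n,m,k$, with the following property. Let $\mathcal S$ be a nonempty family of functions $\mathbb R^n\to\mathbb R^m$, bounded in the norm $\|\cdot\|$, and put $\mathcal S(x)=\{s(x)\mid s\in\mathcal S\}$. Let $\Pi$ be a translate of $[0,1)^n$. Then there are functions $U:\mathbb R^n\times\mathbb R^N\to\mathbb R^m$ and $\rho:\mathbb R^n\times\mathbb R^N\to[0,\infty)$ of class $C^{k,\omega}$ such that:

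a. For all $(x,w)$, we have $U(x,w)\in\overline{\operatorname{co}}\,\mathcal S(x)$ and $\operatorname{dist}(U(x,w),\mathcal S(x))\le\rho(x,w)$.

b. For each $x\in\Pi$ and $s\in\mathcal S$ there is $w\in[-2,2]^N$ with $\rho(x,w)=0$ and $\partial_x^\alpha U(x,w)=\partial^\alpha s(x)$ for $|\alpha|\le k$.

*Proof.* We may assume that $\Pi=[0,1)^n$ and $\|s\|\le1$ on $\mathcal S$. In this proof, distances in the domain are measured in the maximum norm, and constants depend only on $n,m,k$. Put
$$\delta_j=4^{-j},\qquad \epsilon_j=\delta_j^k\,\omega(\delta_j),$$
so that $\epsilon_{j+1}\le\epsilon_j\le4^{k+1}\epsilon_{j+1}$.

*Step 1: a tree with bounded branching.* The $j$th label of a pair $(x,s)\in\Pi\times\mathcal S$ consists of the point $x^j=\delta_j\lfloor x/\delta_j\rfloor$ and the integer vectors
$$\big\lfloor \epsilon_j^{-1}\delta_j^{|\alpha|}\,\partial^\alpha s(x^j)\big\rfloor\qquad(|\alpha|\le k),$$
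where integer parts are taken componentwise. A *node of level $j$* is an equivalence class of pairs whose labels agree at the levels $1,\dots,j$. The only node of level $0$ is $\Pi\times\mathcal S$. Inclusion makes the nodes a tree, and $\nu^-$ denotes the parent of $\nu$. For a node $\nu$ of level $j$, let $x_\nu$ be the common value of $x^j$, and let $s_\nu$ be the function in one chosen pair of $\nu$.

Suppose $s$ and $s'$ occur in $\nu$. Their derivatives of order $\alpha$ at $x_\nu$ differ by at most a constant times $\epsilon_j\delta_j^{-|\alpha|}$. By Taylor's formula,
$$|\partial^\alpha(s-s')(y)|\le C_1\epsilon_j\delta_j^{-|\alpha|}\qquad(|y-x_\nu|\le3\delta_j,\ |\alpha|\le k).\tag{3.1}$$
Within $\nu$ the point $x^{j+1}$ takes at most $4^n$ values. For each of them, (3.1) leaves at most $4^{k+1}C_1+2$ values for each integer in the next label. Thus the number of children of a node is bounded in terms of $n,m,k$. Choose $N$ so that it is at most $2^N$.

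*Step 2: nested boxes.* Put $w_\nu=0$ at the root. To the children of a node $\nu$ of level $j$ assign distinct points $w_\nu+\delta_je$ with $e\in\{-1,1\}^N$. For $\nu$ of level $j$, write $z_\nu=(x_\nu,w_\nu)$ and
$$D_\nu=\{z\mid |z-z_\nu|\le3\delta_j\},\qquad D_\nu^\circ=\{z\mid|z-z_\nu|<2\delta_j\}.$$
For $j\ge1$, every point at distance less than $\delta_j$ from $D_\nu$ lies in $D^\circ_{\nu^-}$. Such a point lies in no other box of level $j$, because the boxes of siblings are at least $2\delta_j$ apart and, by induction, the boxes of level $j-1$ are disjoint.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ for $|z|\le2$ and to $0$ for $|z|\ge3$. Regard each $s_\nu$ as a function of $z=(x,w)$. Let $U_0$ be the function chosen at the root, and define
$$g_\nu(z)=\chi\Big(\frac{z-z_\nu}{\delta_j}\Big)\big(s_\nu-s_{\nu^-}\big)(z),\qquad U_j=U_{j-1}+\sum_{\nu\text{ of level }j}g_\nu .$$
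By induction, $U_j=s_\nu$ on $D_\nu^\circ$ for each $\nu$ of level $j$. Consequently, if $\lambda$ is the deepest node of level between $1$ and $j$ whose box contains $z$, then
$$U_j=s_{\lambda^-}+g_\lambda\quad\text{near }z.\tag{3.2}$$
If there is no such node, $U_j=U_0$ near $z$. In particular, $U_j(x,w)$ is always a convex combination of two elements of $\mathcal S(x)$.

*Step 3: estimates.* For $\nu$ of level $j\ge1$, Leibniz' rule and (3.1) for $\nu^-$ give
$$|\partial^\beta g_\nu|\le C\epsilon_j\delta_j^{-|\beta|}\quad(|\beta|\le k),\qquad \|g_\nu\|\le C.\tag{3.3}$$
To see the second bound, consider a derivative of order $k$ at two points at distance $\tau$. If $\tau\ge\delta_j$, use the first bound. If $\tau<\delta_j$, each term in Leibniz' rule changes by at most $C\omega(\delta_j)\tau/\delta_j+C\omega(\tau)\le 2C\omega(\tau)$.

Next we claim that
$$|\partial^\beta(U_i-U_j)|\le C\epsilon_j\delta_j^{-|\beta|}\qquad(i>j,\ |\beta|\le k).\tag{3.4}$$
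The difference vanishes outside the boxes of level $j+1$. Near a point of such a box, (3.2) shows that it equals $(s_{\lambda^-}-s_\nu)+g_\lambda$, where $\nu$ has level $j$ and $\lambda^-\subset\nu$. Since $s_{\lambda^-}$ occurs in $\nu$, (3.1) and (3.3) prove the claim. Hence $U_j$ converges uniformly, with its derivatives up to order $k$, to a function $U$.

Let $\delta_{j+1}\le|z-z'|<\delta_j$. Take the deepest node $\lambda$ of level between $1$ and $j$ whose box contains $z$ or $z'$. By the separation properties in Step 2, formula (3.2) holds near both points with this $\lambda$. If there is no such node, $U_j=U_0$ near both. For $|\beta|=k$, (3.3) and (3.4) therefore give
$$|\partial^\beta U(z)-\partial^\beta U(z')|\le C\omega(|z-z'|)+C\omega(\delta_j)\le 5C\omega(|z-z'|).$$
So $U$ is of class $C^{k,\omega}$.

*Step 4: conclusion.* Define $\rho_j$ by the same recursion, with the constant $4^{k+1}C_1\epsilon_j$ in place of $s_\nu$ at each node of level $j$. The constants attached to a node of level $j$ and to its descendants differ by at most $C\epsilon_j$. Step 3 thus applies, and $\rho=\lim\rho_j$ is nonnegative and of class $C^{k,\omega}$.

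If (3.2) holds with $\lambda$ of level $l$, then
$$|U_j(z)-s_{\lambda^-}(z)|\le C_1\epsilon_{l-1}\le4^{k+1}C_1\epsilon_l\le\rho_j(z).$$
Passing to the limit proves (a).

Finally, a pair $(x,s)$ belongs to one node $\nu_j$ of each level. The centres $z_{\nu_j}$ converge to a point $(x,w)$ with $|(x,w)-z_{\nu_j}|\le\frac43\delta_j$. Near this point $U_j=s_{\nu_j}$ and $\rho_j=4^{k+1}C_1\epsilon_j$. Letting $j\to\infty$ and using (3.1), we obtain (b). $\square$

## 4. Convex constraints

In this section the fibres are nonempty, convex and locally bounded. Their support function is
$$h(x,p):=\max\{\langle p,u\rangle\mid u\in F(x)\}.$$
For points $x_0,\dots,x_\ell\in\mathbb R^n$ and vectors $p_0,\dots,p_\ell\in\mathbb R^m$, let
$$\Delta:=\sup\Big\{\langle p_0,s(x_0)\rangle-\sum_{i=1}^\ell\langle p_i,s(x_i)\rangle\ \Big|\ \|s\|\le1\Big\}.$$
This number does not depend on $F$.

**THEOREM 4.1** Suppose the fibres are nonempty, convex and locally bounded. There is $N$, depending only on $n,m,k$, such that the following are equivalent.

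a. $\mathcal A$ is removable in the class $C^{k,\omega}$.

b. There is $U:\mathbb R^n\times\mathbb R^N\to\mathbb R^m$ of class $C^{k,\omega}$ with $F(x)=U(x,\mathbb R^N)=U(x,[-2,2]^N)$ for all $x$.

c. $\mathcal A$ has uniform $C^{k,\omega}$ sections.

d. For every closed ball $X\subset\mathbb R^n$ there is $M$ such that, for all $\ell\ge1$, $x_i\in X$ and $p_i\in\mathbb R^m$,
$$h(x_0,p_0)\le\sum_{i=1}^\ell h(x_i,p_i)+M\Delta.\tag{4.1}$$

For the class $C^{k,1}$ it suffices to require (4.1) for $\ell\le\ell^\#$.

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Lemma 2.3. Put
$$\mathcal S(X,M)=\{s\mid\|s\|\le M,\ s(x)\in F(x)\text{ for all }x\in X\}$$
and consider the following statement.

e. For every closed ball $X$ there is $M$ such that each point of $\mathcal A$ over $X$ lies on the graph of a member of $\mathcal S(X,M)$.

(c) ⇒ (e). The part of $\mathcal A$ over $X$ is compact. Let $\delta$ be the corresponding radius in Definition 2.1. By convexity, a smooth partition of unity combines finitely many local sections into a function $s_0$ of finite norm with $s_0(x)\in F(x)$ on $X$. Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to $1$ near $0$ and supported in $|x|<\delta$. If $s$ is the local section through $(a,b)$, then
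$$\chi(\cdot-a)\,s+(1-\chi(\cdot-a))\,s_0$$
is a section over $X$ through $(a,b)$. Its norm is bounded independently of $(a,b)$.

(e) ⇒ (d). Take $s\in\mathcal S(X,M)$ with $\langle p_0,s(x_0)\rangle=h(x_0,p_0)$, and use $\langle p_i,s(x_i)\rangle\le h(x_i,p_i)$.

(d) ⇒ (e). Fix $x_0,\dots,x_\ell\in X$ and $b\in F(x_0)$. The sets
$$\{(s(x_0),\dots,s(x_\ell))\mid\|s\|\le M\}\quad\text{and}\quad\{b\}\times F(x_1)\times\dots\times F(x_\ell)$$
are convex and compact, the first by the Arzelà–Ascoli theorem. If they were disjoint, strict separation would give vectors $p_i$ with
$$\langle p_0,b\rangle-\sum_{i=1}^\ell h(x_i,p_i)>M\Delta,$$
contrary to (4.1). Hence there is $s$ with
$$\|s\|\le M,\qquad s(x_0)=b,\qquad s(x_i)\in F(x_i)\quad(1\le i\le\ell).\tag{4.2}$$
Let the $x_i$ run through a dense sequence in $X$ and let $\ell\to\infty$. The Arzelà–Ascoli theorem and the closedness of $\mathcal A$ give (e).

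In the class $C^{k,1}$, suppose (4.1) is known only for $\ell\le\ell^\#$. Then (4.2) holds for these $\ell$, and (e) follows from Theorem 3.1 with $K(x_0)=\{b\}$ and $K(x)=F(x)$ for $x\ne x_0$.

(e) ⇒ (b). The cubes $\Pi_i=i/2+(0,1)^n$, $i\in\mathbb Z^n$, cover $\mathbb R^n$. Let $\{\psi_i\}$ be a smooth partition of unity with $\operatorname{supp}\psi_i\subset\Pi_i$. Choose closed balls $X_i\supset\Pi_i$ and constants $M_i$ as in (e). Lemma 3.2, applied to $\mathcal S(X_i,M_i)$, gives functions $U_i$. For $x\in\Pi_i$, all values of $U_i(x,\cdot)$ lie in $F(x)$, and each point of $F(x)$ is attained at a parameter with coordinates in $[-2,2]$.

Let $[i]$ be the class of $i$ modulo $2\mathbb Z^n$. Introduce a separate parameter for each of the $2^n$ classes, and set
$$U(x,w)=\sum_i\psi_i(x)\,U_i(x,w_{[i]}).$$
By convexity, $U(x,w)\in F(x)$. The cubes containing a given $x$ belong to different classes, so their parameters can be chosen independently. We may choose them so that all the corresponding $U_i(x,w_{[i]})$ equal any prescribed $b\in F(x)$. $\square$

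For the class $C^{1,1}$, the choice $\ell=2$, $x_{1,2}=x_0\pm y$, $p_1=p_2=p_0/2$ in (4.1) gives the semiconvexity of $h(\cdot,p)$ assumed by Cannarsa & Wolenski (2011). Example 7.2 shows that this case alone is not sufficient.

**NOTE 4.2** Suppose $F(x)=\{g(x,w)\mid w\in W\}$ for an arbitrary set $W$, with the functions $g(\cdot,w)$ locally bounded in $C^{k,\omega}$ uniformly in $w$. This property is implied by (b) and implies (c). Theorem 4.1 therefore also characterizes the compact convex-valued inclusions that are smoothly parametrizable in this weaker sense. It shows that finitely many unconstrained parameters then always suffice.

**NOTE 4.3** The reduction can be chosen so that it loses no derivatives of order at most $k$. Let $U^j$ be the function constructed above with $M_i+|j|$ in place of $M_i$. Form
$$\sum_{j\in\mathbb Z}\beta(\lambda-j)\,U^j(x,w),$$
where the translates of $\beta$ are a smooth partition of unity on $\mathbb R$ and $\beta(0)=1$. Near any given point, a local $C^{k,\omega}$ section agrees with a member of $\mathcal S(X_i,M_i+j)$ for large $j$. By Lemma 3.2(b), its $k$-jet at that point is reproduced for some $(w,\lambda)$.

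Now fix $e$, apply this to the fibres $\tilde F(x,\zeta)=F(x)$ with $\zeta\in\mathbb R^e$, and count $\zeta$ among the controls. We obtain a single reduction of $\mathcal A$ which reproduces the $k$-jets in $(x,\zeta)$ of all $C^{k,\omega}$ substitutions with $e$ controls.

**COROLLARY 4.4** Fix $n,m,k$. For semialgebraic sets $\mathcal A$ defined over $\mathbb Q$ and satisfying the assumptions of this section, removability in the class $C^{k,1}$ is decidable.

*Proof.* By the preceding proof, removability means that for every ball there is $M$ such that (4.2) can be solved whenever $\ell\le\ell^\#$. By Whitney's extension theorem (Stein, 1970, Chapter VI), solvability is equivalent, up to a fixed factor in $M$, to the existence of polynomial maps $P_0,\dots,P_\ell$ of degree at most $k$ such that $P_0(x_0)=b$, $P_i(x_i)\in F(x_i)$ and
$$|\partial^\alpha P_i(x_i)|\le M,\qquad|\partial^\alpha(P_i-P_j)(x_i)|\le M|x_i-x_j|^{k+1-|\alpha|}\qquad(|\alpha|\le k).$$
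Removability is thus a first-order sentence about the real field, and Tarski (1951) applies. $\square$

For fibres with interior points the criterion becomes explicit, and the order of smoothness ceases to matter. The scalar prototype of the latter fact is that lower-$C^2$ functions are lower-$C^\infty$ (Rockafellar, 1982).

**THEOREM 4.5** Suppose the fibres are convex, locally bounded and have nonempty interior. The following are equivalent.

a. $\mathcal A$ is removable in the class $C^{1,1}$.

b. For every closed ball $X$ there is $M$ such that, for $\ell\le mn+1$, $x,x_1,\dots,x_\ell\in X$ and $p_1,\dots,p_\ell\in\mathbb R^m$,
$$h\Big(x,\sum_i p_i\Big)\le\sum_i h(x_i,p_i)+M\Big|\sum_i p_i(x_i-x)^*\Big|+M\sum_i|p_i|\,|x_i-x|^2 .\tag{4.3}$$

c. Every point of $\mathbb R^n$ has a neighbourhood on which $F(x)=\{s(x)\mid s\in\Theta\}$ for a compact convex set $\Theta$ of polynomial maps of degree at most three.

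d. $\mathcal A$ is removable in the class $C^k$ for every finite $k$.

*Proof.* (a) ⇒ (b). Use (4.1) with $x_0=x$ and $p_0=\sum p_i$, and estimate $\Delta$ by Taylor's formula at $x$.

(b) ⇒ (c). Fix $x\in X$ and $b\in F(x)$. For $y\in X$ consider the compact convex set of $m\times n$ matrices
$$\Gamma_y=\{K\mid |K|\le M,\ \operatorname{dist}(b+K(y-x),F(y))\le M|y-x|^2\}.$$
Suppose $\Gamma_{x_1},\dots,\Gamma_{x_\ell}$ have no common point. Then $\{(b+K(x_i-x))_i\mid |K|\le M\}$ is disjoint from the product of the closed $M|x_i-x|^2$-neighbourhoods of the sets $F(x_i)$. Separation gives $p_i$ with
$$\Big\langle\sum_i p_i,b\Big\rangle-M\Big|\sum_i p_i(x_i-x)^*\Big|>\sum_i\big(h(x_i,p_i)+M|p_i||x_i-x|^2\big).$$
By (4.3) this is impossible for $\ell\le mn+1$. Helly's theorem now gives a matrix $K$ belonging to every $\Gamma_y$.

The case $\ell=1$ of (4.3) shows that $F$ is locally Lipschitz. Hence, on a small closed ball $X'$ about any interior point of $X$, all fibres contain a fixed closed ball, with centre $c$ and radius $\eta$ say. Shrink $X'$ so that $\lambda(y):=M|y-x|^2/\eta\le1$ for $x,y\in X'$. For $x\in X'$ put
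$$s(y)=(1-\lambda(y))\,(b+K(y-x))+\lambda(y)\,c .$$
For $y\in X'$, $y\neq x$, write $b+K(y-x)=u+\lambda e$ with $u\in F(y)$ and $|e|\le\eta$. Then
$$s(y)=(1-\lambda)u+\lambda\,(c+(1-\lambda)e)\in F(y).$$
Also $s(x)=b$. So (c) holds with $\Theta$ the set of all sections over $X'$ of degree at most three.

(c) ⇒ (d) ⇒ (a). After multiplication by cut-off functions, the polynomials in (c) give uniform $C^{k,1}$ sections for every $k$, and Theorem 4.1 applies. The last implication is trivial. $\square$

## 5. Equality and inequality constraints

We now drop convexity and boundedness of the fibres. Let $R=\{1,\dots,r\}$, $Q=\{r+1,\dots,q\}$ and
$$\mathcal A=\{(x,u)\mid\varphi_\alpha(x,u)\le0\ (\alpha\in R),\ \varphi_\beta(x,u)=0\ (\beta\in Q)\},$$
where $\varphi$ is of class $C^2$. The Mangasarian–Fromovitz condition is the following.

**MF.** At each point of $\mathcal A$ the gradients $\varphi_{\beta,u}$ $(\beta\in Q)$ are linearly independent, and there is $d\in\mathbb R^m$ with $\varphi_{\beta,u}d=0$ for $\beta\in Q$ and $\varphi_{\alpha,u}d<0$ for all active $\alpha\in R$.

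The matrix $G$ of the introduction satisfies
$$\langle\mu,G\mu\rangle=|\varphi_u^*\mu|^2+\sum_i|\varphi_i|\mu_i^2 .$$
It is therefore positive definite exactly when the active gradients $\varphi_{i,u}$ are linearly independent. The next lemma is a case of the factorization lemma of Douglas (1966).

**LEMMA 5.1** For $\mathcal A_0\subset\mathcal A$ the following are equivalent.

i. There is $c$ such that, on $\mathcal A_0$,
$$|\varphi_x^*\mu|^2\le c\Big(|\varphi_u^*\mu|^2+\sum_i|\varphi_i|\,\mu_i^2\Big)\qquad(\mu\in\mathbb R^q).\tag{5.1}$$

ii. There is $M$ such that at each point of $\mathcal A_0$ some $m\times n$ matrix $K$ satisfies
$$|K|\le M,\qquad|\varphi_{i,x}+\varphi_{i,u}K|\le M|\varphi_i|^{1/2}\qquad(1\le i\le q).\tag{5.2}$$

*Proof.* Let $E=(\varphi_u,\operatorname{diag}|\varphi_i|^{1/2})$. Statement (ii) says that $\varphi_x+EZ=0$ has a uniformly bounded solution $Z$. This gives $|\varphi_x^*\mu|\le|Z||E^*\mu|$, which is (i). Conversely, under (i) the map $E^*\mu\mapsto-\varphi_x^*\mu$ is well defined on the range of $E^*$, with operator norm at most $\sqrt c$. Extend it by zero on the orthogonal complement and let $Z$ be its transpose. $\square$

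Thus (5.1) asks that the linearization of Valentine's equations $\varphi_\alpha+(w^\alpha)^2=0$, $\varphi_\beta=0$ be solvable, with a uniform bound, for the variations of $(u,w)$ in terms of the variation of $x$. The rank condition asks for solvability with every right-hand side.

**THEOREM 5.2** Assume that $\varphi$ is of class $C^2$ and that (MF) holds. The following are equivalent.

a. $\mathcal A$ is removable in the class $C^{1,1}$.

b. On each compact subset of $\mathcal A$, inequality (5.1) holds for some $c$.

c. $\mathcal A$ is removable in the class $C^2$.

Suppose these conditions hold. If the functions $\varphi_\beta$ $(\beta\in Q)$ are of class $C^k$, $2\le k<\infty$, then $\mathcal A$ is removable in the class $C^k$. If $\varphi$ is real analytic, then $\mathcal A$ has a real analytic reduction.

*Proof.* Clearly (c) implies (a).

(a) ⇒ (b). Let $\mathcal A_0$ be compact, and let $s$ be the section through $(a,b)\in\mathcal A_0$ given by Lemma 2.3. Put $K=s'(a)$ and $\gamma(x)=-\varphi_i(x,s(x))$. On the ball $|x-a|\le\delta$ the function $\gamma$ is nonnegative, and its gradient has a Lipschitz constant $C$ independent of $(a,b)$. Hence
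$$0\le\gamma(a)-\tau|\gamma'(a)|+C\tau^2\qquad(0<\tau\le\delta).$$
As in Glaeser (1963), take $\tau=\kappa\gamma(a)^{1/2}$, with a constant $\kappa$ so small that $\tau\le\delta$ throughout $\mathcal A_0$. If $\gamma(a)=0$, let $\tau\to0$ instead. Since $\gamma'(a)=-(\varphi_{i,x}+\varphi_{i,u}K)$, we obtain (5.2).

Now assume (b), and let the equality constraints be of class $C^k$. Fix $\bar z=(\bar x,\bar u)\in\mathcal A$. We shall construct a $C^k$ substitution which maps a compact set onto a neighbourhood of $\bar z$ in $\mathcal A$. Its parameter will range over a bounded subset of $\mathbb R^N$, with $N$ independent of $\bar z$. This suffices: countably many such neighbourhoods have interiors covering $\mathcal A$, and after translations in $w$ the domains are disjoint and their union carries a reduction.

*Step 1: elimination of the equalities.* By the implicit function theorem we can split $u=(u',u'')$ so that, near $\bar z$, the equalities read $u''=\psi(x,u')$ with $\psi$ of class $C^k$. Put $\tilde\varphi_\alpha(x,u')=\varphi_\alpha(x,u',\psi(x,u'))$.

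If $K=(K',K'')$ satisfies (5.2), the conditions with $i\in Q$ give $K''=\psi_x+\psi_{u'}K'$. Hence
$$\tilde\varphi_{\alpha,x}+\tilde\varphi_{\alpha,u'}K'=\varphi_{\alpha,x}+\varphi_{\alpha,u}K .$$
Similarly $\tilde\varphi_{\alpha,u'}d'=\varphi_{\alpha,u}d$. So the $\tilde\varphi_\alpha$ satisfy (5.2) and (MF) near $\bar z$. A local substitution $U'$ for them gives the substitution $(U',\psi(x,U'))$ for $\mathcal A$. We may therefore assume $Q=\emptyset$.

*Step 2: quadratic sections.* Choose $d$ and a closed ball $V$ about $\bar z$, of radius $2\eta$, on which the constraints inactive at $\bar z$ are negative and the others satisfy $\varphi_{\alpha,u}d\le-1$. From now on $\alpha$ runs over the latter. Whenever both points lie in $V$,
$$\varphi_\alpha(x,u+\lambda d)\le\varphi_\alpha(x,u)-\lambda\qquad(\lambda\ge0).\tag{5.3}$$
Let $M$ be the constant of (5.2) on $\mathcal A\cap V$, and let $K$ correspond to $(a,b)\in\mathcal A\cap V$. If $(a+y,b+Ky)\in V$, Taylor's formula gives
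$$\varphi_\alpha(a+y,b+Ky)\le-|\varphi_\alpha(a,b)|+M|\varphi_\alpha(a,b)|^{1/2}|y|+C|y|^2\le c_1|y|^2,$$
where $c_1=C+M^2/4$. Define
$$s(x)=b+K(x-a)+c_1|x-a|^2d .$$
Let $V'$ be the closed ball of radius $\eta$ about $\bar z$, and let $X=\{x\mid|x-\bar x|\le2\epsilon\}$. If $\epsilon$ is small and $|(a,b)-\bar z|\le\epsilon$, then (5.3) shows that the graph of $s$ over $X$ lies in $\mathcal A\cap V'$.

Let $\mathcal P$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most two, with the supremum norm over $X$. Let $\Theta\subset\mathcal P$ consist of those whose graph over $X$ lies in $\mathcal A\cap V'$. Then $\Theta$ is compact, and the graphs of its members contain every point of $\mathcal A$ within $\epsilon$ of $\bar z$.

*Step 3: an unconstrained parameter.* Apply Lemma 3.2, in the class $C^{k,1}$, to the constant functions with values in $\Theta$, and fix the first argument at a point of $\Pi$. After multiplying $\rho$ by a constant, we obtain $C^k$ functions $\theta:\mathbb R^N\to\mathcal P$ and $\rho\ge0$ with
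$$\operatorname{dist}(\theta(w),\Theta)\le\rho(w),\qquad \theta(W_0)=\Theta,\qquad W_0:=\{w\in[-2,2]^N\mid\rho(w)=0\}.$$
Let $c_2$ be a Lipschitz constant of the $\varphi_\alpha$ on $V$, and set
$$U(x,w)=\theta(w)(x)+c_2\,\rho(w)\,d$$
on the open set where $x\in\operatorname{int}X$, $w\in(-3,3)^N$ and $(1+c_2|d|)\rho(w)<\eta$.

On this set $(x,\theta(w)(x))$ is within $\rho(w)$ of $\mathcal A\cap V'$, so $\varphi_\alpha(x,\theta(w)(x))\le c_2\rho(w)$. By (5.3), $(x,U(x,w))\in\mathcal A$. The image of the compact set $\{|x-\bar x|\le\epsilon\}\times W_0$ contains all points of $\mathcal A$ within $\epsilon$ of $\bar z$. This proves (c) and the assertion about $C^k$.

*Step 4: analytic data.* In this case $\psi$ is analytic. The set $\Theta_0$ of members of $\mathcal P$ whose graph over $X$ lies in $V'$ is compact and semialgebraic. The set $\Theta_0\setminus\Theta$ is the projection of the bounded semianalytic set
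$$\{(s,x)\in\Theta_0\times X\mid\varphi_\alpha(x,s(x))>0\text{ for some }\alpha\}.$$
By Gabrielov's complement theorem, $\Theta$ is subanalytic. By Hironaka's uniformization theorem, a compact subanalytic set is the image of a compact analytic manifold of the same dimension under an analytic map $\theta$. Both theorems are proved in Bierstone & Milman (1988).

Cover this manifold by finitely many compact sets, each inside a bounded chart, and put $U(x,w)=\theta(w)(x)$ in each chart. Dummy parameters make $N=\dim\mathcal P$, and translations make the charts disjoint. This gives the required analytic substitution. $\square$

**NOTE 5.3** The implication (a) ⇒ (b) does not use (MF). The converse needs some qualification: replacing each $\varphi_i$ by $\varphi_i^3$ leaves $\mathcal A$ unchanged and makes (5.2) hold on compact sets with $K=0$.

**NOTE 5.4** The rank condition cannot be weakened if removability is to survive all small perturbations. Suppose it fails at $(\bar x,\bar u)$, so that $\varphi_u^*\mu=0$ for some $\mu\ne0$ supported on the active indices. There are arbitrarily small matrices $D$ with $(\varphi_x+D)^*\mu\ne0$. The constraints $\varphi+D(x-\bar x)$ then admit no differentiable section through $(\bar x,\bar u)$, since its derivative $K$ would make the active rows of $\varphi_x+D+\varphi_uK$ vanish.

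## 6. Semiconcavity of the value function

Semiconcavity of the value function is a principal consequence of a smooth parametrization (see Cannarsa & Sinestrari, 2004). We now determine exactly which constraints have this consequence. The fibres are assumed only to be nonempty and locally bounded.

A *smooth free-endpoint problem over $\mathcal A$* consists in minimizing $g(x(t_1))+\int_TL(x,u)\,dt$ subject to $\dot x=f(x,u)$, $x(t_0)=\xi$ and the constraint $\mathcal A$. Here $f,L,g$ are of class $C^2$, $f$ is bounded, and the state may have additional components which do not enter the constraint. Its value function $V(\xi)$ is *locally semiconcave* if it is finite and continuous and, on bounded sets,
$$V(\xi+\eta)+V(\xi-\eta)-2V(\xi)\le c|\eta|^2 .$$
Put $D(x,a):=\operatorname{dist}(a,F(x))^2$.

**THEOREM 6.1** Suppose the fibres are nonempty and locally bounded. The following are equivalent.

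a. Every smooth free-endpoint problem over $\mathcal A$ has a locally semiconcave value function.

b. For $x,y,a$ in any bounded set there is $c$ with $D(x+y,a)+D(x-y,a)-2D(x,a)\le c|y|^2$.

c. For every ball $X$ there is $M$ with the following property. Whenever $x\in X$, $u\in F(x)$ and $|y|\le1$, there are probability measures $\nu_\pm$ on $F(x\pm y)-u$ such that
$$\int|e|^2\,d\nu_\pm\le M|y|^2,\qquad\Big|\int e\,d\nu_++\int e\,d\nu_-\Big|\le M|y|^2 .$$

*Proof.* (a) ⇒ (b). Take $a$ as an additional state, with $f=0$, $g=0$ and $L=|u-a|^2$. Then $V=(t_1-t_0)D$.

(b) ⇒ (c). Let $\Gamma$ be the convex hull of the compact set
$$\{(e_++e_-,\ |e_+|^2+|e_-|^2)\mid e_\pm\in F(x\pm y)-u\}.$$
For $|p|\le1$ and $a=u+p$ we have $D(x,a)\le|p|^2$. Hence
$$\min_{(e,\tau)\in\Gamma}\big(\tau-2\langle p,e\rangle\big)=D(x+y,a)+D(x-y,a)-2|p|^2\le c|y|^2 .$$
By the minimax theorem, some $(e,\tau)\in\Gamma$ satisfies $\tau+2|e|\le c|y|^2$. This point is the mean of a probability measure on pairs $(e_+,e_-)$. Take its marginals as $\nu_\pm$.

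(c) ⇒ (a). Additional states do not affect (c), so we ignore them. By (c), $F$ is locally Lipschitz, and so is $\Phi(x):=(f,L)(x,F(x))$. We use Filippov's approximation theorem and the relaxation theorem (Aubin & Frankowska, 1990, Chapter 10). They show that $V$ is finite and locally Lipschitz, and is unchanged when $\Phi$ is replaced by $\operatorname{co}\Phi$. Since $f$ is bounded, the constants below are uniform for $\xi$ in a bounded set.

Let $(x,u)$ be admissible with $x(t_0)=\xi$ and cost $I$, and let $\eta\ne0$ be small. Partition $T$ into intervals of length at most $|\eta|$. Define $y$ successively on these intervals by
$$y(t_0)=\eta,\qquad\dot y=f_x\bar y+f_uv ,$$
with derivatives evaluated along $(x,u)$. Here $\bar y(t)$ is the value of $y$ at the left end of the current interval, and $v(t)=\int e\,d\nu_+$ for measures associated by (c) with $(x(t),u(t),\bar y(t))$. By weak compactness, the possible values of $v$ form a multifunction with closed graph, so $v$ can be chosen measurably.

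Since $|v|\le\sqrt M|\bar y|$, Gronwall's lemma gives $|y|\le C|\eta|$, and then $|y-\bar y|\le C|\eta|^2$. By Taylor's formula and (c),
$$\int(f,L)(x\pm\bar y,u+e)\,d\nu_\pm=(f,L)(x,u)\pm(\dot y,\ L_x\bar y+L_uv)+O(|\eta|^2).$$
Thus $(\dot x\pm\dot y,\ L\pm(L_x\bar y+L_uv))$ is within $C|\eta|^2$ of $\operatorname{co}\Phi(x\pm y)$. Filippov's theorem gives
$$V(\xi\pm\eta)\le g(x(t_1)\pm y(t_1))+\int_T\big(L\pm(L_x\bar y+L_uv)\big)\,dt+C|\eta|^2 .$$
Adding the two inequalities, we get $V(\xi+\eta)+V(\xi-\eta)\le2I+C|\eta|^2$. It remains to take the infimum over $(x,u)$. $\square$

Under (MF) this criterion differs from (5.1) only in the replacement of one factor $|\mu_i|$ by $|\mu|$.

**COROLLARY 6.2** Let $\mathcal A$ be as in Section 5, with (MF) and with nonempty, locally bounded fibres. The conditions of Theorem 6.1 hold if and only if, on each compact subset of $\mathcal A$, there is $c$ with
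$$|\varphi_x^*\mu|^2\le c\Big(|\varphi_u^*\mu|^2+|\mu|\sum_i|\varphi_i|\,|\mu_i|\Big)\qquad(\mu\in\mathbb R^q).\tag{6.1}$$

*Proof.* Consider the property that, with $M$ uniform on compact subsets of $\mathcal A$, for every $y$ there is $v$ with
$$|v|\le M|y|,\qquad|\varphi_{i,x}y+\varphi_{i,u}v|\le|\varphi_i|+M|y|^2\qquad(1\le i\le q).\tag{6.2}$$
For $|y|$ bounded away from zero, both this property and Theorem 6.1(c) hold trivially.

Condition (c) gives (6.2) with $v=\int e\,d\nu_+$, on integrating the Taylor expansions of $\varphi_i(x\pm y,u+e)$. Conversely, under (6.2) the points $(x\pm y,u\pm v)$ violate the constraints by $O(|y|^2)$. Under (MF), the distance to the fibre is locally bounded by a constant times the violation (Robinson, 1976). So (c) holds with point masses.

By separation, (6.2) is solvable for all $y$ of length $\tau>0$ if and only if
$$|\varphi_x^*\mu|\le M|\varphi_u^*\mu|+\tau^{-1}\sum_i|\varphi_i||\mu_i|+M\tau\sum_i|\mu_i|\qquad(\mu\in\mathbb R^q).$$
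Taking the infimum over $\tau$ gives an inequality equivalent to (6.1), up to the value of the constant. $\square$

## 7. Examples

**EXAMPLE 7.1** *A removable constraint for which the rank condition fails.* Let $n=1$, $m=2$, and consider the inequalities $\varphi_i\le0$ with
$$\varphi_1=-u_2,\qquad\varphi_2=u_1^2-x^2-u_2,\qquad\varphi_3=u_2-1 .$$
The rank condition holds except at the origin, where (MF) holds with $d=(0,1)^*$. The rank of $(\varphi_{1,u},\varphi_{2,u})$ is not constant near the origin.

If $|u_1|>|x|/2$, then (5.2) holds with $K=(x/u_1,0)^*$. Otherwise $|\varphi_2|\ge3x^2/4$ on $\mathcal A$, and (5.2) holds with $K=0$. By Theorem 5.2, $\mathcal A$ has an analytic reduction.

**EXAMPLE 7.2** *Semiconcavity without removability.* Add the constraint $\varphi_4=2u_1-u_2\le0$ to Example 7.1. The fibres remain compact and convex, with interior points. The rank condition still holds except at the origin, where (MF) holds with the same $d$.

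At the point $(x,u_1,u_2)=(\delta,-\delta,0)$, $\delta>0$, the first two constraints are active. They force the derivative of any section to be $K=(-1,0)^*$. Then $|\varphi_{4,x}+\varphi_{4,u}K|=2$, while $|\varphi_4|=2\delta$. Hence (5.2) fails as $\delta\to0$, and $\mathcal A$ is not removable in the class $C^{1,1}$. It is not removable in the class $C^1$ either. Uniform sections through these points would have a limit through the origin with derivative $(-1,0)^*$, and this violates $\varphi_4\le0$.

Nevertheless (6.2) holds. If $|x|\le4|y|$, take $v=0$. If $u_1>-|x|/2$, then $|\varphi_2|\ge3x^2/4$ on $\mathcal A$, and $v=0$ serves again. In the remaining case take $v=(xy/u_1,0)^*$. The linear terms of $\varphi_1,\varphi_2,\varphi_3$ then vanish, and
$$|\varphi_{4,u}v|\le4|y|\le|x|\le2|u_1|\le|\varphi_4| .$$
So all smooth free-endpoint problems over $\mathcal A$ have locally semiconcave value functions. In particular $h(\cdot,p)$ is locally semiconvex, as one sees by taking $f=0$, $g=0$ and $L=-\langle p,u\rangle$.

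**EXAMPLE 7.3** *The number of new controls must grow with $k$.* Consider the state-independent constraints
$$u_2\ge0,\qquad u_2\ge\gamma(u_1),\qquad\text{where }\gamma(\tau)=e^{-1/\tau^2}\sin(\pi/\tau),\ \gamma(0)=0 .$$
They are of class $C^\infty$ and satisfy (MF) and (5.1). So $\mathcal A$ is removable in every finite class.

Let $U=(U_1,U_2)$ be a $C^k$ reduction with $N$ controls, and fix $x$. There are points $w_j$ in a compact subset of the domain of $U(x,\cdot)$ with $U(x,w_j)=(1/j,0)$. Both $U_2$ and $U_2-\gamma(U_1)$ attain their minimum at $w_j$, and $\gamma'(1/j)\ne0$. Hence $1/j$ is a critical value of $U_1(x,\cdot)$.

The critical values taken by a real $C^k$ function of $N$ variables on a compact set have upper box dimension at most $N/k$ (Yomdin, 1983). The set $\{1/j\}$ has box dimension $1/2$, so $N\ge k/2$. In particular, $\mathcal A$ has no $C^\infty$ reduction.

**EXAMPLE 7.4** *Interior points are needed in Theorem 4.5.* Let $x=(\zeta,\tau)\in\mathbb C\times\mathbb R$ and $u\in\mathbb C^2$. With $\lambda$ ranging over the closed unit disc, put
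$$F(x)=\{\lambda(\zeta,\tau^2)\}\quad(\tau\ge0),\qquad F(x)=\{\lambda(\bar\zeta,\tau^2)\}\quad(\tau\le0).$$
The two definitions agree at $\tau=0$.

Let $b=\lambda(\zeta,\tau^2)$ with $\tau\ge0$. The point $\lambda(\zeta',\tau'^2)$ lies in $F(\zeta',\tau')$ if $\tau'\ge0$, and is within $2\tau'^2\le2(\tau'-\tau)^2$ of it otherwise. Linearizing at $x$ gives a locally bounded $K$ with
$$\operatorname{dist}(b+K(y-x),F(y))\le M|y-x|^2 .$$
The case $\tau\le0$ is symmetric. Pairing with $p_i$ at $y=x_i$ and summing, we obtain (4.3) for every $\ell$.

On the other hand, a section $s=(s_1,s_2)$ satisfies $\tau^2s_1=\zeta s_2$ for $\tau>0$ and $\tau^2s_1=\bar\zeta s_2$ for $\tau<0$. If $s$ is of class $C^1$ and $s(0,\delta)=(0,\delta^2)$, then its Wirtinger derivative satisfies
$$\partial_\zeta s_1(0,\delta)=1,\qquad\partial_\zeta s_1(0,-\delta)=0 .$$
Letting $\delta\to0$, we see that there are no uniform $C^{1,\omega}$ sections for any $\omega$. By Lemma 2.3, $\mathcal A$ is not removable even in the class $C^1$.

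## References

AUBIN, J.-P. & FRANKOWSKA, H. (1990) *Set-Valued Analysis*. Boston: Birkhäuser.

BIERSTONE, E. & MILMAN, P. D. (1988) Semianalytic and subanalytic sets. *Publ. Math. Inst. Hautes Études Sci.*, **67**, 5–42.

CANNARSA, P., FRANKOWSKA, H. & SCARINCI, T. (2015) Sensitivity relations for the Mayer problem with differential inclusions. *ESAIM Control Optim. Calc. Var.*, **21**, 789–814.

CANNARSA, P. & SINESTRARI, C. (2004) *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*. Boston: Birkhäuser.

CANNARSA, P. & WOLENSKI, P. R. (2011) Semiconcavity of the value function for a class of differential inclusions. *Discrete Contin. Dyn. Syst.*, **29**, 453–466.

DE PINHO, M. R. & ROSENBLUETH, J. F. (2007) Mixed constraints in optimal control: an implicit function theorem approach. *IMA J. Math. Control Inform.*, **24**, 197–218.

DOUGLAS, R. G. (1966) On majorization, factorization, and range inclusion of operators on Hilbert space. *Proc. Amer. Math. Soc.*, **17**, 413–415.

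FEFFERMAN, C., ISRAEL, A. & LULI, G. K. (2016) Finiteness principles for smooth selection. *Geom. Funct. Anal.*, **26**, 422–477.

GLAESER, G. (1963) Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, **13**, 203–210.

HESTENES, M. R. (1966) *Calculus of Variations and Optimal Control Theory*. New York: Wiley.

KAUFMAN, R. (1979) A singular map of a cube onto a square. *J. Differential Geom.*, **14**, 593–594.

ORNELAS, A. (1990) Parametrization of Carathéodory multifunctions. *Rend. Sem. Mat. Univ. Padova*, **83**, 33–44.

ROBINSON, S. M. (1976) Stability theory for systems of inequalities, Part II: differentiable nonlinear systems. *SIAM J. Numer. Anal.*, **13**, 497–513.

ROCKAFELLAR, R. T. (1982) Favorable classes of Lipschitz-continuous functions in subgradient optimization. *Progress in Nondifferentiable Optimization* (E. Nurminski ed.). Laxenburg: IIASA, pp. 125–143.

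STEIN, E. M. (1970) *Singular Integrals and Differentiability Properties of Functions*. Princeton: Princeton University Press.

TARSKI, A. (1951) *A Decision Method for Elementary Algebra and Geometry*. Berkeley: University of California Press.

VALENTINE, F. A. (1937) The problem of Lagrange with differential inequalities as added side conditions. *Contributions to the Calculus of Variations 1933–1937*. Chicago: University of Chicago Press, pp. 407–448.

WHITNEY, H. (1935) A function not constant on a connected set of critical points. *Duke Math. J.*, **1**, 514–517.

YOMDIN, Y. (1983) The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, **264**, 495–515.
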